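# Pursuit-evasion differential games of players with equal speeds: capture from 3D space on compact surfaces without planar points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pursuit-evasion game between two players of equal maximum speed. The evader is confined to a compact subset of a smooth surface. The pursuer moves freely in 3D space, may cross the surface, and observes the evader without delay. On a flat disc the evader escapes forever by Besicovitch's strategy. We prove that if the evader's region has no planar point, that is, if the second fundamental form vanishes nowhere on it, then the pursuer achieves exact capture in bounded time. Nothing is assumed about convexity, the sign of the curvature or the topology. We also show that it is not enough to exclude open planar pieces. For a family of quadratic surfaces we give an explicit strategy.

## I. INTRODUCTION

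Pursuit-evasion (PE) games, which go back to Isaacs [1], usually place both players in the same space. Li, Wang and Xie [2] instead let the pursuer fly in 3D space while the evader runs on a plane. They solved the resulting games by cutting an Apollonius sphere with that plane. Zhao, Ji and Zhao [3] have since added capture radii and an airborne defender. In both works the ground is flat and the pursuer is faster than its prey. The speed advantage is essential, and the capture time in [2] generally blows up as the speed ratio tends to one.

For equal speeds the basic model is Rado's game of lion and man. Besicovitch showed that the man survives forever in a disc, although the lion can come arbitrarily close [4], [5]. His strategy also works against a flying lion. On flat ground, therefore, an extra dimension cannot replace extra speed.

Capture becomes possible when the man is restricted further. A lion that stays on the man's radius catches a man confined to a circle [4]. Croft [6] proved capture when the man's path has bounded curvature. The closest result to ours is that of Kuchkarov and Rikhsiev [7], who obtain capture for an evader on a strictly convex smooth hypersurface. Kuchkarov has also treated evaders on the boundary of a Riemannian ball [8] and on a given curve [9].

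These results do not cover a saddle or a trough. Such a surface may contain a straight segment through every point, and a pursuer that is behind gains nothing on an evader running straight. A trough is even isometric to a piece of the plane.

In this paper, we ask on which curved grounds the extra dimension does replace the extra speed. As in [2], the ground constrains only the evader and is no obstacle to the pursuer. We prove that an equally fast pursuer, observing without delay, captures in bounded time on every compact subset of a smooth surface that is free of planar points. This covers tori and compact pieces of saddles and circular cylinders. It also covers generic surfaces, since a planar point imposes three conditions on two parameters. To our knowledge, these cases have not been solved before.

In place of the Apollonius circle we use an *escape cone*. It records the directions of the line of sight along which an arbitrarily close pursuer may still need an arbitrarily long time. Four local maneuvers restrict these cones, and an extremal argument then shows that all of them are empty. The argument uses compactness, so the general time bound is not explicit.

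The paper proceeds as follows. Section II formulates the game and introduces the escape cone. Section III constructs the maneuvers. Section IV proves the capture theorem and examines its hypothesis. Section V gives an explicit example, and Section VI concludes.

## II. GAME OF PLAYERS WITH EQUAL SPEEDS

### A. Problem Formulation

Let $M\subset\mathbb R^3$ be a $C^\infty$ embedded surface without boundary, not necessarily complete. The *ground* is a nonempty compact set $G\subset M$. The evader $E$ moves in $G$ and the pursuer $P$ moves in $\mathbb R^3$. Capture means $P=E$.

**Assumption 1.** Both players have maximum speed one, that is, their paths are arbitrary 1-Lipschitz curves in their respective spaces.

**Assumption 2.** The ground has no planar point, that is, the second fundamental form of $M$ is nonzero at every point of $G$.

A *strategy* of the pursuer assigns a pursuer path to every evader path, so that $P(t)$ depends only on $E|_{[0,t]}$. This is the usual nonanticipative notion [5].

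**Problem 1 (capture).** Under Assumptions 1 and 2, determine whether the pursuer can force capture in bounded time.

**Problem 2 (escape).** Determine whether Assumption 2 can be dropped, or weakened to the absence of open planar pieces.

We write a state as $(E,Z)$ with $Z=E-P$. Let $V(E,Z)\in[0,\infty]$ be the infimum of the times by which some strategy captures against every evader path. Put $v=\dot E$ and $\sigma=1-|v|^2$. The pursuer may prescribe $Z$ subject to $|v-\dot Z|\le1$, that is, $|\dot Z|^2\le 2v\cdot\dot Z+\sigma$. In particular, a motion is admissible if almost everywhere

$$v\cdot\dot Z=\mu B,\qquad 0\le\mu\le\tfrac14,\qquad |\dot Z|^2\le2\mu(B+2\sigma).\tag{1}$$

### B. Geometry of the ground

Let $N$ be a local unit normal and let $\pi_x$ be the orthogonal projection onto $T_xM$. Write $II(v,v)=-v\cdot dN(v)$ for the second fundamental form and $K$ for the Gaussian curvature. We use $D$ for directional derivatives in $\mathbb R^3$, and $\nabla$ for gradients and covariant derivatives on $M$.

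A nonzero tangent vector $a$ is *asymptotic* if $II(a,a)=0$. By Assumption 2, every point of $G$ is elliptic ($K>0$), parabolic ($K=0$) or hyperbolic ($K<0$), with zero, one or two asymptotic lines respectively.

Call a nonzero vector $w\in T_xM$ *regular* if the tangent direction $w^\perp$ is not asymptotic. The regular vectors form an open subset of $TM$. Their connected components in $T_xM$ are called *sectors*. A hyperbolic point has four sectors. A parabolic point with asymptotic vector $a$ has the two sectors $\pm w\cdot a>0$.

If $w$ is regular at $x$, choose $N$ with $II(w^\perp,w^\perp)>0$. Then there are $A>0$ and $c_0\in(0,1]$ such that

$$A(v\cdot w)^2+II(v,v)\ge2c_0|v|^2\tag{2}$$

for all tangent vectors $v$ at points near $x$. At an elliptic point (2) also holds with $A=0$.

### C. Escape cone

An *escape sequence* is a sequence of states with $Z_k\to0$ and $V(E_k,Z_k)\to\infty$. Our aim is to show that there is none.

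A *maneuver* is a strategy together with a nonanticipative stopping rule. It always stops at capture. If its duration is at most $T_0$, then the value of $V$ at the start is at most $T_0$ plus the supremum of $V$ over the possible end states. This gives the following principle.

> **(P)** Apply maneuvers of uniformly bounded duration to the states of an escape sequence, and suppose that $Z\to0$ uniformly over all plays as $k\to\infty$. Then, for large $k$, there are plays without capture whose end states again form an escape sequence.

We pass to subsequences without comment.

The *escape cone* $C_x$ consists of the vectors $z\in T_xM$ for which there are an escape sequence and numbers $\varepsilon_k\to0^+$ with $E_k\to x$ and $Z_k/\varepsilon_k\to z$. It is invariant under positive scaling, and it is empty for $x\notin G$. By a diagonal argument, the set $\{(x,z):z\in C_x\}$ is closed. In particular, $0\in C_x$ whenever $C_x\ne\emptyset$.

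The first lemma shows that the normal component of $Z$ can be chosen freely.

**Lemma 1.** Suppose that an escape sequence and numbers $\varepsilon_k\to0^+$ satisfy

$$E_k\to x,\qquad \pi_{E_k}Z_k/\varepsilon_k\to z,\qquad |Z_k|^{3/2}/\varepsilon_k\to0 .$$

Then for every $h\in\mathbb R$ there is an escape sequence with $E_k'\to x$ and $Z_k'/\varepsilon_k\to z+hN(x)$. In particular, $z\in C_x$.

*Proof.* Put $\Delta_k=h\varepsilon_k-Z_k\cdot N(E_k)$ and $t_k=|\Delta_k|^{1/2}$. For a time $t_k$ use

$$\dot Z=t_k^2v+\operatorname{sgn}(\Delta_k)\,t_kN(E).$$

Then $|\dot P|^2\le(1-t_k^2)^2+t_k^2\le1$ for large $k$. The change of $Z$ is $\Delta_kN(E_k)+O(t_k^3)$, and $t_k^3=o(\varepsilon_k)$. Now apply (P). ∎

Thus a vector $w\in\mathbb R^3$ is a limit of $Z_k/\varepsilon_k$ along an escape sequence with $E_k\to x$ if and only if $\pi_xw\in C_x$. To *start from* $(x,w)$ means to choose such a sequence. Taking $\varepsilon_k=|Z_k|$ also shows that $C_x\neq\emptyset$ whenever some escape sequence has $E_k\to x$.

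## III. PURSUIT MANEUVERS

In each proof of this section we first fix a small time $t_0$ and then take $k$ large. Vector fields and curvatures in a maneuver are evaluated at $E(t)$.

### A. Regular directions

In the first maneuver the pursuer descends along the normal. The evader can avoid capture only by letting the pursuer shift sideways.

**Lemma 2.** (i) If $x$ is elliptic, then $C_x=\emptyset$.

(ii) If $z\in C_x$ and $w\in T_xM$ is regular, then $z+w\in C_x$ or $z-w\in C_x$.

*Proof.* Let $z\in C_x$, and take $N,A,c_0$ from (2). Put $c=c_0/(3|z|+3)$, $u=c(t_0-t)$ and $u_0=ct_0$. Start from $(x,u_0^3z-u_0^2N)$, so that $Z_k=\varepsilon_k(u_0^3z_k-u_0^2N(E_k))$ with $z_k\to z$ in $\mathbb R^3$. Use

$$Z=\varepsilon_k(u^3z_k+\xi w-u^2N),\qquad \dot\xi=Au^2\,v\cdot w,\qquad \xi(0)=0 .$$

Stop when $|\xi|=u^3$ for the first time. This happens by time $t_0$.

We have $v\cdot\dot Z=\varepsilon_ku^2B$, where

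$$B=-3c\,v\cdot z_k+A(v\cdot w)^2+II(v,v)\ge2c_0|v|^2-c_0 .$$

Hence $B+2\sigma\ge c_0$. Since $|\dot Z|=O(\varepsilon_ku)$, condition (1) holds for large $k$.

At an elliptic point take $A=0$. Then $\xi\equiv0$ and every play ends in capture. This contradicts (P) and proves (i).

In (ii), a play without capture stops with $u>0$. At that moment $\pi_EZ=\varepsilon_ku^3\pi_E(z_k\pm w)$ and $|Z|^{3/2}=O(\varepsilon_k^{3/2}u^3)$. Apply (P), and then Lemma 1 with the scale $\varepsilon_ku^3$. We obtain $\pi_{x'}(z\pm w)\in C_{x'}$ for one of the signs and some $x'$ with $|x'-x|\le t_0$. Let $t_0\to0$. ∎

We say that a unit vector $e\in T_xM$ *advances* if there are $c,L>0$ such that, for every small $t_0>0$, some $x'\in G$ and $e'\in C_{x'}$ satisfy

$$|x'-x|\le t_0,\qquad|e'-e|\le Lt_0,\qquad(x'-x)\cdot e\ge ct_0 .\tag{3}$$

In the second maneuver the pursuer guards a moving curve $u=0$, and the evader must stay ahead of it.

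**Lemma 3.** If $e\in C_x$ is a regular unit vector, then $e$ advances, and $C_x$ contains the closure of the sector of $e$.

*Proof.* Take $N,A,c_0$ from (2) with $w=e$. Let $f\in T_xM$ satisfy $|f|\le\eta:=c_0/(6A+6)$. Put $u_0=t_0^2$, start from $(x,u_0^3e-u_0^2N)$, and define $z_k\to e$ as in Lemma 2. On $[0,t_0]$ use

$$Z=\varepsilon_k(u^3z-u^2N),\qquad z=z_k+\frac t{t_0}f,\qquad 3\dot u=A\,v\cdot e-\frac{c_0}2,\qquad u(0)=u_0 .$$

Capture occurs if $u$ reaches zero. We have $u\le(A+1)t_0$, and $|z-e|\le2\eta$ for large $k$. Therefore $v\cdot\dot Z=\varepsilon_ku^2B$ with

$$\begin{aligned}B&=\Big(A\,v\cdot e-\frac{c_0}2\Big)v\cdot z+\frac u{t_0}\,v\cdot f+II(v,v)\\&\ge2c_0|v|^2-\frac{c_0}2-3(A+1)\eta=2c_0|v|^2-c_0 .\end{aligned}$$

Again $|\dot Z|=O(\varepsilon_ku)$, so (1) holds for large $k$.

A play without capture has $u(t_0)>0$. By (P) and Lemma 1 with the scale $\varepsilon_ku(t_0)^3$, there is a point $x'$ with

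$$|x'-x|\le t_0,\qquad\pi_{x'}(e+f)\in C_{x'},\qquad A(x'-x)\cdot e\ge\frac{c_0t_0}2-3t_0^2 .$$

The choice $f=0$ gives (3). Letting $t_0\to0$ gives $e+f\in C_x$ whenever $|f|\le\eta$. Thus $C_x$ meets each sector in a relatively open and closed set, and the second claim follows. ∎

### B. Asymptotic curves

Lemma 3 does not apply where the guarded curve is tangent to an asymptotic direction. If the asymptotic curve bends towards the pursuer, the pursuer can still push across it. It does so by changing sides of the surface according to the direction in which the evader runs.

**Lemma 4.** Let $x$ be hyperbolic, and let $(a,e)$ be a smooth orthonormal tangent frame near $x$ with $a$ asymptotic. Define $\kappa$ by $D_aa=-\kappa e$. If $\kappa(x)>0$ and $e(x)\in C_x$, then $e(x)$ advances.

*Proof.* Write $v=v_1a+v_2e$. For smooth functions $b,p,\nu$ we have

$$II(v,v)=2bv_1v_2+pv_2^2,\qquad a\cdot D_ve=\kappa v_1+\nu v_2 .$$

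Since $K=-b^2<0$, we can choose $N$ so that $b>0$. Fix $A\ge3+2b^2+|p|$ near $x$. On $[0,t_0]$ use

$$Z=\varepsilon_k(u^8e+\zeta u^{10}a-\zeta u^7N),$$

$$8\dot u=Av_2-|v_2|-2b|v_1|-\sigma,\qquad u^3\dot\zeta=v_1-\zeta|v_1| .$$

We start from the value of $Z/\varepsilon_k$ at $x$ given by $u=t_0^2$ and $\zeta=1/2$. The map $(\lambda,u,\zeta)\mapsto\lambda(u^8,\zeta u^{10},\zeta u^7)$ is a homeomorphism of the open positive octant. So, after multiplying $\varepsilon_k$ by a factor tending to one, we can match $Z_k$ exactly, with $u(0)\to t_0^2$ and $\zeta(0)\to1/2$.

The equation for $\zeta$ is linear and preserves $|\zeta|\le1$. Hence capture occurs if $u$ reaches zero. Also $u=O(t_0)$.

Differentiation gives $v\cdot\dot Z=\varepsilon_ku^7B$, where

$$B=8\dot uv_2+u^3\dot\zeta v_1+u(\kappa v_1+\nu v_2)v_1+\zeta(2bv_1v_2+pv_2^2)+O(u^2).$$

The constant in $O(u^2)$ does not depend on $t_0$. Put $m=1-\zeta\operatorname{sgn}v_1\in[0,2]$. Then $u^3\dot\zeta v_1=mv_1^2$ and $\zeta v_1=(1-m)|v_1|$, so

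$$B=(A+\zeta p)v_2^2-|v_2|v_2-\sigma v_2+m(v_1^2-2b|v_1|v_2)+u\kappa v_1^2+u\nu v_1v_2+O(u^2).$$

The term containing $m$ is at least $-2b^2v_2^2$, and $|u\nu v_1v_2|\le v_2^2+O(u^2)$. Consequently, for small $t_0$,

$$B+2\sigma\ge v_2^2+u\kappa v_1^2+\sigma-O(u^2)\ge u\kappa/2 .$$

Since $|\dot Z|=O(\varepsilon_ku^4)$, condition (1) holds for large $k$.

Near $x$ we have $|v_2|+2b|v_1|+\sigma\ge c_1$ for a constant $c_1>0$. A play without capture therefore satisfies

$$A\int_0^{t_0}v_2\,dt\ge c_1t_0-8u(0).$$

For large $k$ the integral equals $(E(t_0)-x)\cdot e(x)+O(t_0^2)$. At time $t_0$ we also have $\pi_EZ/(\varepsilon_ku^8)=e(x)+O(t_0)$ and $|Z|^{3/2}=o(\varepsilon_ku^8)$. Now (P) and Lemma 1 give (3). ∎

The last maneuver handles a curve that is both parabolic and asymptotic, such as the top circle of a torus. It drives the evader over the curve into the elliptic region.

**Lemma 5.** Let $x$ be parabolic with $dK(x)\ne0$. Suppose that, near $x$, the curve $\Gamma=\{K=0\}$ is everywhere tangent to the asymptotic direction. Then $C_x=\emptyset$.

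*Proof.* Let $y$ be the signed distance to $\Gamma$ in $M$, positive where $K>0$. Complete $e=\nabla y$ to an orthonormal frame $(\tau,e)$, and write

$$v=v_1\tau+v_2e,\qquad II(v,v)=qv_1^2+2bv_1v_2+pv_2^2 .$$

On $\Gamma$ we have $q=b=0$, and we choose $N$ so that $p>0$. From $K=pq-b^2$ we get $b=O(y)$ and $q=\tilde qy$ with $\tilde q>0$ smooth.

Further, $\nabla_ee=0$ and $\nabla_\tau e=\kappa\tau$ for a smooth function $\kappa$. On $\Gamma$ the Codazzi equation $(\nabla_eII)(\tau,\tau)=(\nabla_\tau II)(e,\tau)$ reads $\tilde q=\kappa p$. Thus $\kappa>0$ near $x$. Fix $\chi_0>0$ with $\chi_0\tilde q\le\kappa/2$ and $\chi_0(p+1)\le1$ near $x$.

Suppose that $C_x\ne\emptyset$. By Lemma 2 with $z=0$, it contains $\tau$ or $-\tau$. By Lemma 3 it then contains a closed half-plane bounded by $\mathbb Re$. So $e\in C_x$.

For a constant $\gamma\in(0,1]$ chosen below, define continuous functions $\theta$ and $\chi$ of time as follows.

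| Interval | $\theta$ | $\chi$ |
|---|---|---|
| $[0,t_0]$ | $-\gamma t_0^2$ | $-\chi_0$ |
| $[t_0,2t_0]$ | $-\gamma(2t_0-t)^2$ | $-\chi_0$ |
| $[2t_0,3t_0]$ | $0$ | linear from $-\chi_0$ to $\chi_0$ |
| $[3t_0,4t_0]$ | $\gamma(t-3t_0)^2$ | $\chi_0$ |

They satisfy $\chi\theta=\chi_0|\theta|$ and $\dot\theta^2\le4\gamma|\theta|$. Put $u_0=\gamma t_0^2$ and start from $(x,u_0^3e+\chi_0u_0^2N)$. On $[0,4t_0]$ use

$$Z=\varepsilon_k\big(u^3(e+f)-\chi u^2N\big),\qquad u=y(E)-\theta,\qquad f=\max(1-t/t_0,0)\,f_k ,$$

where $f_k\to0$ in $\mathbb R^3$ is chosen to match $Z_k$. Capture occurs if $u$ reaches zero. We have $v\cdot\dot Z=\varepsilon_ku^2(B_0+B_1)$, where

$$B_0=3v_2^2-3\dot\theta v_2+\kappa uv_1^2+\chi II(v,v),\qquad B_1=v\cdot(3\dot uf+u\dot f).$$

Since $y=u+\theta$, the terms of $B_0$ obey

$$\chi q\ge\chi_0\tilde q|\theta|-\frac{\kappa u}2,\qquad 3|\dot\theta v_2|\le v_2^2+9\gamma|\theta|,$$

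$$\chi(2bv_1v_2+pv_2^2)\ge-v_2^2-O\big((u+|\theta|)^2\big)v_1^2 .$$

Also $u+|\theta|=O(t_0)$. Hence there is $c_1\in(0,1]$, independent of $\gamma$, such that for small $t_0$

$$B_0\ge v_2^2+2c_1(u+|\theta|)v_1^2-9\gamma|\theta| .$$

With $\gamma=c_1/9$ and $t_0$ small, this yields $B_0+2\sigma\ge v_2^2/2+c_1(u+|\theta|)$.

The term $B_1$ vanishes after time $t_0$. Before that time it tends to zero uniformly as $k\to\infty$, while $|\theta|=\gamma t_0^2$. So $|B_1|\le c_1|\theta|/2$ for large $k$. Finally, for fixed $t_0$,

$$|\dot Z|^2=O\big(\varepsilon_k^2u^2(v_2^2+|\theta|+u^2)\big).$$

Thus (1) holds for large $k$.

A play without capture ends with $y(E)>\gamma t_0^2$. By (P), some elliptic point has a nonempty escape cone. This contradicts Lemma 2. ∎

## IV. GAME OF KIND

### A. Contact points

Throughout this subsection we suppose that an escape sequence exists. For $Q\in\mathbb R^3$ put

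$$\rho(Q)=\max\{(x-Q)\cdot\ell:\ x\in G,\ |\ell|=1,\ \pi_x\ell\in C_x\},\qquad F=\tfrac12\max(\rho,0)^2 .$$

The maximum is taken over a nonempty compact set. Both functions are convex, and $\Omega=\{\rho>0\}$ is open and nonempty.

Given $Q\in\Omega$, let $\psi(x)=|x-Q|^2/2$ on $M$, so that $\nabla\psi(x)=\pi_x(x-Q)$. We call $x_0$ a *contact point* of $Q$ if

$$|x_0-Q|=\rho(Q)\quad\text{and}\quad\nabla\psi(x_0)\in C_{x_0}.$$

Contact points are produced by a version of the classical strategy of staying on the evader's radius [4], in which the center moves.

**Lemma 6.** Every $Q\in\Omega$ has a contact point. For each contact point $x_0$, the vector $Q-x_0$ is a subgradient of $F$ at $Q$, and

$$\psi(x)\le\psi(x_0)+\tfrac12|z-\nabla\psi(x)|^2\qquad\text{for all }x\in G,\ z\in C_x .\tag{4}$$

*Proof.* Let $(x,\ell)$ attain $\rho=\rho(Q)$, and put $Y_0=x-\rho\ell$. Then $Q-Y_0\perp\ell$. If $Q=Y_0$, then $x$ is a contact point.

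Otherwise start from $(x,\rho\ell)$. Let an auxiliary point $Y$ start at $E_k-Z_k/\varepsilon_k$, which tends to $Y_0$. Let it move for the time $t_1=|Q-Y_0|$ with the unit velocity $n=(Q-Y_0)/t_1$. With $W=E-Y$, use

$$Z=\lambda W,\qquad\dot\lambda=\sqrt{\varepsilon_k}\;v\cdot W,\qquad\lambda(0)=\varepsilon_k .$$

Then $\lambda=O(\sqrt{\varepsilon_k})$, capture occurs if $\lambda$ reaches zero, and

$$\dot P=\big[(1-\lambda)I-\sqrt{\varepsilon_k}\,WW^\top\big]v+\lambda n .$$

For large $k$ the matrix has its eigenvalues in $[0,1-\lambda]$. Hence $|\dot P|\le1$.

In a play without capture, $\int_0^{t_1}v\cdot W\,dt\ge-\sqrt{\varepsilon_k}$. The quantity $n\cdot W$ has derivative $n\cdot v-1\le0$, and its initial value tends to zero. Integrating $\frac d{dt}|W|^2/2=v\cdot W-n\cdot W$ gives $|W(t_1)|\ge\rho-o(1)$.

By (P) and Lemma 1 with the scale $\lambda(t_1)$, there is $x_0$ with $|x_0-Q|\ge\rho$ and $\pi_{x_0}(x_0-Q)\in C_{x_0}$. The definition of $\rho$ forces $|x_0-Q|=\rho$.

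Finally, whenever $\pi_xw\in C_x$, the definition of $\rho$ gives

$$(x-Q')\cdot w-\tfrac12|w|^2\le F(Q')\qquad\text{for all }Q'\in\mathbb R^3 .$$

The choice $x=x_0$, $w=x_0-Q$ gives the subgradient. The choice $Q'=Q$, $w=x-Q+z-\nabla\psi(x)$ gives (4). ∎

We shall play (4) against the following maximum principle.

**Lemma 7.** Let $\phi$ be a $C^1$ function whose gradient is regular throughout an open set $U\subset M$. Then $S=\{x\in U:\nabla\phi(x)\in C_x\}$ is closed in $U$, and $\phi|_S$ has no local maximum.

*Proof.* Closedness follows from that of $\{(x,z):z\in C_x\}$. For $x\in S$, the vector $e=\nabla\phi(x)/|\nabla\phi(x)|$ advances by Lemma 3. Take $x',e'$ from (3) with $t_0$ small. Then $\phi(x')>\phi(x)$. Both $e'$ and $\nabla\phi(x')/|\nabla\phi(x)|$ are close to $e$, so they lie in the same sector at $x'$. By Lemma 3, $x'\in S$. ∎

**Lemma 8.** Every contact point $x_0$ is parabolic, and its asymptotic direction is orthogonal to $x_0-Q$.

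*Proof.* By Lemma 2, $x_0$ is not elliptic. Suppose first that $\nabla\psi(x_0)\ne0$, and let $e$ be its direction. Then $e$ does not advance. Indeed, (3) would increase $\psi$ by at least a constant times $t_0$, whereas (4) with $z=|\nabla\psi(x_0)|e'$ allows only $O(t_0^2)$. By Lemma 3, $e$ is not regular. Thus, whether or not $\nabla\psi(x_0)$ vanishes, some unit asymptotic vector $a$ is orthogonal to $x_0-Q$.

Suppose now that $x_0$ is hyperbolic. Choose coordinates $(\alpha,\beta)$ centered at $x_0$ whose coordinate curves are asymptotic. Let both axes have unit speed, with $\partial_\alpha=a$ at $x_0$. The set

$$\Sigma_x=\{z\in T_xM:\ z\cdot\partial_\alpha\ge0,\ z\cdot\partial_\beta\ge0\}$$

is the closure of a sector. We distinguish two cases.

*Case 1: $\nabla\psi(x_0)\ne0$.* At $x_0$ we have $\psi_\alpha=0$, and we orient $\beta$ so that $\psi_\beta>0$. Since $e$ does not advance, Lemma 4 gives $\kappa(x_0)\le0$. Hence $\psi_{\alpha\alpha}=1-\kappa|\nabla\psi|\ge1$ at $x_0$.

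Apply Lemma 2 with $z=\nabla\psi(x_0)$ and a small regular $w$. After reversing $\alpha$ if necessary, $C_{x_0}$ meets the interior of $\Sigma_{x_0}$.

*Case 2: $\nabla\psi(x_0)=0$.* The accelerations of the axes are tangent to $M$, so $\psi_{\alpha\alpha}=\psi_{\beta\beta}=1$ at $x_0$. Orient $\beta$ so that $\psi_{\alpha\beta}\ge0$ there.

Apply Lemma 2 with $z=0$ and $w$ in the interior of $\Sigma_{x_0}$. After reversing both coordinates if necessary, $C_{x_0}$ meets that interior.

In both cases Lemma 3 shows that $x_0$ belongs to $S=\{x:\Sigma_x\subset C_x\}$. For every $\Lambda>0$, this is the set $S$ of Lemma 7 for

$$\phi=\alpha+\beta-\Lambda\big(\min(\alpha,0)^2+\min(\beta,0)^2\big).$$

Fix a small $r>0$. The maximum of $\phi$ on $S\cap\{|\alpha|,|\beta|\le r\}$ is nonnegative and is attained on the boundary of the square. Letting $\Lambda\to\infty$, we find $x\in S$ with $\alpha,\beta\ge0$ and $\max(\alpha,\beta)=r$.

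In Case 1, Taylor's formula gives, with constants $c,L>0$,

$$\psi(x)-\psi(x_0)\ge c(\alpha^2+\beta),\qquad\psi_\alpha(x)\ge-L\beta,\qquad\psi_\beta(x)>0 .$$

So $\nabla\psi(x)$ is within $O(\beta)$ of $\Sigma_x$.

In Case 2, it gives

$$\psi(x)-\psi(x_0)\ge r^2/2-O(r^3),\qquad\psi_\alpha(x),\,\psi_\beta(x)\ge-O(r^2).$$

So $\nabla\psi(x)$ is within $O(r^2)$ of $\Sigma_x$.

For small $r$, both conclusions contradict (4). ∎

At a contact point we can therefore choose Cartesian coordinates centered at $x_0$ in which $M$ is locally the graph $(s,y,g(s,y))$, with

$$g=\tfrac12py^2+O\big((|s|+|y|)^3\big),\quad p\ne0,\qquad x_0-Q=(0,q_2,q_3).\tag{5}$$

**Lemma 9.** In (5) we have $q_2\ne0$. Moreover, $g_{sss}$, $g_{ssy}$ and $g_{ssss}$ do not all vanish at $x_0$.

*Proof.* Suppose otherwise. Put $j=1$ if $q_2=0$. If $q_2\ne0$, the three derivatives vanish, and we put $j=2$. By Lemma 2 with $z=0$, we may orient $s$ so that $\partial_s\in C_{x_0}$.

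Fix a small $\eta>0$, and consider the rectangle $R_r=\{|s|\le r,\ |y|\le\eta r^j\}$ as $r\to0$. The tangent vector dual to $ds+m\,dy$ is regular exactly when

$$m^2g_{ss}-2mg_{sy}+g_{yy}\ne0 .\tag{6}$$

For $j=1$ we have $g_{ss},g_{sy}=O(r)$ on $R_r$. For $j=2$ we have $g_{ss}=O(r^3)$ and $g_{sy}=O(r^2)$ there. So for any fixed $L$ and all small $r$, condition (6) holds on $R_r$ whenever $|m|\le Lr^{1-j}$.

Lemma 7 therefore applies on a neighborhood of $R_r$ to

$$\phi=s-\frac{2y^2}{\eta^2r^{2j-1}} .$$

This function vanishes at $x_0\in S$, and it is negative on the three sides of $R_r$ other than $s=r$. Hence there is $x\in R_r$ with $s=r$ and $\nabla\phi(x)\in C_x$.

By (5),

$$\psi=\psi(x_0)+q_2y+q_3g+\tfrac12(s^2+y^2+g^2).$$

At $x$ we get $\psi_s=r+O(r^2)$ and $\psi_y=q_2+O(r)$. Thus $\psi_s>0$ and $\psi_y/\psi_s=O(r^{1-j})$. By (6), $\nabla\psi(x)$ and $\nabla\phi(x)$ lie in the same sector, so $\nabla\psi(x)\in C_x$. On the other hand,

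$$\psi(x)-\psi(x_0)\ge\big(\tfrac12-|q_2|\eta-|q_3p|\eta^2\big)r^2-O(r^3)>0 .$$

This contradicts (4). ∎

### B. Capture

It remains to vary $Q$. We use the following form of Alexandrov's theorem, due to Mignot [10]. If $F:\mathbb R^3\to\mathbb R$ is convex, then at almost every $Q$ it is differentiable and there is a matrix $H$ such that

$$\sup_{w\in\partial F(Q+\Delta)}|w-\nabla F(Q)-H\Delta|=o(|\Delta|)\qquad(\Delta\to0).$$

Here $\nabla F$ is the Euclidean gradient. We call such a point $Q$ *good*.

**Theorem 1 (capture).** Under Assumptions 1 and 2, there is $T=T(G)<\infty$ such that, from every initial state, the pursuer has a strategy that captures against every evader path by time $\operatorname{dist}(P(0),G)+T$.

*Proof.* Suppose that an escape sequence exists, and choose a contact point $x(Q')$ for every $Q'\in\Omega$. Let $Q\in\Omega$ be good, and put $x_0=x(Q)$. By Lemma 6, $\nabla F(Q)=Q-x_0$ and

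$$x(Q+\Delta)=x_0+J\Delta+o(|\Delta|),\qquad J=I-H .$$

Near $x_0$, let $a$ be a smooth unit principal direction field for the principal curvature that vanishes at $x_0$. At nearby parabolic points it spans the asymptotic direction. By Lemma 8, for $Q'$ near $Q$,

$$K(x(Q'))=0,\qquad\big(x(Q')-Q'\big)\cdot a(x(Q'))=0 .\tag{7}$$

First, we determine how the contact point moves. The range of $J$ lies in $T_{x_0}M$. Differentiating $F(Q')=|x(Q')-Q'|^2/2$ at $Q$ shows that this range is also orthogonal to $x_0-Q$. Since $q_2\ne0$ in (5), it lies in $\mathbb Ra$.

Write $Ja=\lambda a$. Differentiating (7) in the direction $a$ gives, at $x_0$,

$$\lambda\big(1+(x_0-Q)\cdot D_aa\big)=1,\qquad dK(a)=0 .\tag{8}$$

The second equation uses $\lambda\ne0$, which follows from the first. Both hold at every good point of $\Omega$.

Second, suppose that $dK(x_0)=0$. In (5) this means $g_{sss}=g_{ssy}=0$ at $x_0$. The point $x(Q+ta)$ has coordinates $s=\lambda t+o(t)$ and $y=o(t)$. It is parabolic, so at this point

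$$0=g_{ss}g_{yy}-g_{sy}^2=\tfrac12p\,g_{ssss}(0,0)\,\lambda^2t^2+o(t^2).$$

Hence $g_{ssss}(0,0)=0$, which contradicts Lemma 9.

Third, suppose that $dK(x_0)\ne0$. Near $x_0$ the set $\{K=0\}$ is a smooth curve $\Gamma$. By (8), we may parametrize it with $\Gamma(0)=x_0$ and $\Gamma'(0)=a$. Consider the equation

$$(\Gamma(s)-Q')\cdot a(\Gamma(s))=0 .$$

The $s$-derivative of its left side at $(0,Q)$ is $1/\lambda$. So it has a unique local solution $s(Q')$, which is smooth. By (7), $x(Q')=\Gamma(s(Q'))$ for $Q'$ near $Q$.

It follows that $F$ is smooth near $Q$, so all nearby points are good. Therefore $dK(a)=0$ at all the points $\Gamma(s(Q'))$. Because $\lambda\neq0$, these points cover a neighborhood of $x_0$ in $\Gamma$. Hence $\Gamma$ is tangent to the asymptotic direction near $x_0$. Lemma 5 gives $C_{x_0}=\emptyset$, again a contradiction.

Thus there is no escape sequence. Equivalently, there are $\varepsilon,T_1>0$ such that $V(E,Z)<T_1$ whenever $|Z|\le\varepsilon$.

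To reach such a state, the pursuer flies to a point $Y\in G$ nearest to $P(0)$. Fix $d>\max(\varepsilon,\operatorname{diam}G)$. Restarting the clock, the pursuer then uses

$$P=Y+(1-e^{-t/d})(E-Y).\tag{9}$$

Its speed is at most $(1-e^{-t/d})+e^{-t/d}=1$, and $|Z|\le de^{-t/d}$. So we may take $T=d\log(d/\varepsilon)+T_1$. ∎

**Remark 1.** A pursuer of maximum speed $\delta>1$ can use the same strategy, so its capture time stays bounded as $\delta\to1$. A pursuer that observes with a delay $\eta$ can run the strategy $\eta$ time units late. It then comes within distance $\eta$ of the evader by time $\operatorname{dist}(P(0),G)+T+\eta$.

This settles Problem 1.

### C. Escape

Part (i) of the next theorem is Besicovitch's argument [4], which we recall for use in part (ii).

**Theorem 2 (escape).** Let Assumption 1 hold.

(i) If $G$ contains a flat disc, then an evader starting at its center escapes forever from a pursuer starting at any other point.

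(ii) There is a $C^\infty$ graph over a closed disc that contains no open piece of a plane, and on which an evader starting over the center escapes forever from a pursuer starting at any other point.

*Proof.* (i) The evader makes straight runs of lengths $t_i=c/i$. The first is along a fixed diameter. Each later run is perpendicular to the radius through its starting point. At the start of each run, the evader chooses the sign of $v$ so that $v\cdot Z\ge0$.

If $|Z|=d>0$ at the start of a run, then after time $t$ we have $|Z|\ge\sqrt{d^2+t^2}-t>0$. The total duration $\sum t_i$ is infinite. After $n$ runs the evader's distance from the center is $r_n=(\sum_{i\le n}t_i^2)^{1/2}$. For small $c$ it therefore stays in the disc.

(ii) The $n$th run follows one of at most $2^n$ segments, all lying between the radii $r_{n-1}$ and $r_n$. Let $X$ be the union of all these segments and the circle of radius $r_\infty=\lim r_n$. Then $X$ is closed and has measure zero.

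Choose pairwise disjoint open discs in $\mathbb R^2\setminus X$ with dense union. On each disc take a smooth bump that is positive and real-analytic inside the disc and zero outside. Sum these bumps with positive coefficients so small that the series converges in $C^\infty$.

The sum vanishes on $X$ and is affine on no open set. Its graph over the closed disc of radius $r_\infty$ contains every path used in (i). ∎

Both questions in Problem 2 thus have a negative answer.

## V. AN EXPLICIT EXAMPLE

On some grounds a single sweep suffices. Consider the graph of

$$g(s,y)=\frac h2(y^2+\nu s^2),\qquad|s|,|y|\le1,\qquad0<h\le1,\quad|\nu|\le1 .$$

It is a saddle, a trough or a bowl for $\nu=-1$, $0$ or $1$ respectively. Put $e=(1,0,0)$, $n=(-g_s,-g_y,1)$ and $\varepsilon=h/2400$. When the evader is over $(s,y)$, let

$$P=E-\varepsilon(hu^3e-u^2n),\qquad u=s+2-\frac t3 .\tag{10}$$

Until capture we have $0<u\le3$ and $|\dot u|\le4/3$. Also $|n|\le\sqrt3$ and $|\dot n|\le1$, so $|\dot Z|\le20\varepsilon u$. Moreover, $v\cdot\dot Z=\varepsilon hu^2B$ with

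$$B=(3+\nu)\dot s^2-\dot s+\dot y^2\ge\dot s^2+\dot y^2-\tfrac14\ge\tfrac13|v|^2-\tfrac14 .$$

Thus $B+2\sigma\ge1/12$, and (1) holds. Since $u$ reaches zero by time $9$, strategy (10) captures within nine time units, however small $h$ is.

The pursuer must first get into position. Let $\hat P$ be the point given by (10) with $u=s+2$. For this point $B\ge|v|^2/3$ and $u\ge1$, and the same computation shows that its speed is at most $1-\varepsilon h/4$.

A pursuer starting on $G$ applies (9), with $d=5$, to the moving point $\hat P$ in place of $E$. It comes within $h^2$ of $\hat P$ in time $O(1+\log(1/h))$. Heading straight at $\hat P$ then reaches it in time $O(1)$, after which (10) begins.

The total capture time is therefore $O(1+\log(1/h))$. At $h=0$ the evader can escape forever, by Theorem 2.

## VI. CONCLUSIONS

We have shown that a pursuer moving freely in 3D space, and observing without delay, needs no speed advantage against an evader on a compact smooth ground without planar points. Capture is exact and takes bounded time. The hypothesis cannot be weakened to the absence of open planar pieces.

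Three questions remain open here. The first is to classify the grounds that do have planar points, even isolated ones. The second is to bound $T(G)$ explicitly in general. The third is to treat a solid ground, since the maneuvers of Section III use both sides of the surface.
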